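\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Td}{\mathcal{T}_d}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}

\title{Arctan-skewing with an unknown base:\\ Fisher singularities over the whole skewness range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ley and Loizidou characterized the symmetric densities on the $d$-dimensional torus whose arctan-skewed version has a singular Fisher information matrix at zero skewness. We solve this problem at every value of the skewness parameter, with the symmetric base treated as an infinite-dimensional nuisance parameter. Every skewness value is singular for some base, but a base with finite and non-degenerate location information has at most $2d$ singular values. We determine exactly which singular sets and rank deficiencies occur. As a global counterpart, a density without periods has at most $2d+1$ essentially different arctan-skewed representations. Both bounds are attained. The local minimax rate for location and skewness is $n^{-1/2}$ at regular points, $n^{-1/4}$ at singular points with non-zero skewness, and $n^{-1/6}$ at singular points with zero skewness. At regular points we construct a semi-parametrically efficient estimator. The usual bases are regular everywhere, while one Kato--Jones density is singular at symmetry.
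\end{abstract}

\noindent\textbf{Keywords:} Directional statistics; Identifiability; Semi-parametric efficiency; Singular Fisher information; Skewness; Toroidal data.

\section{Introduction}

A convenient way to obtain an asymmetric distribution is to multiply a symmetric density by one plus an odd function. No new normalizing constant appears, and sampling remains easy. The price, known since the skew-normal model of Azzalini \cite{Az}, is that a small amount of skewness may look like a shift, so that the Fisher information matrix degenerates. On Euclidean spaces, the combinations of base and skewing function for which this happens at symmetry were found by Ley and Paindaveine \cite{LP} and Hallin and Ley \cite{HL12}. The resulting slow rates were classified on the real line in \cite{HL14}, building on Rotnitzky et al.\ \cite{Rot}.

For angular data, the standard construction of this type is sine-skewing \cite{UJ,AP,AL}. Its singularities at symmetry were described by Ley and Verdebout \cite{LV} on the circle, and by Schutte, Loizidou and Laheurte \cite{SLL} on the hypertorus $\Td=(\R/2\pi\Z)^d$. They include the von Mises and Cosine bases. To avoid them, Ley and Loizidou \cite{LL} introduced the arctan-skewed densities
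\begin{equation}\label{model}
p(\theta)=f_0(\theta-\mu)\{1+W_\lambda(\theta-\mu)\},\qquad
W_\lambda(x)=c\sum_{i=1}^d\arctan\big(\lambda_i s(x_i)\big),
\end{equation}
where $f_0$ is an even density, $\mu\in\Td$, $\lambda\in\R^d$, $c=2/(\pi d)$ and $s(x)=\sin x/(1+\sin^2x)$. Their Theorem~1 concerns a differentiable base whose own location information is non-singular. After a trigonometric simplification, it says that the information for $(\mu,\lambda)$ is singular at $\lambda=0$ if and only if, for some $\delta\neq0$,
\begin{equation}\label{LLform}
f_0(x)\prod_{i=1}^d\left(\frac{\sqrt2-\cos x_i}{\sqrt2+\cos x_i}\right)^{\delta_i}
\end{equation}
is constant along the lines of some direction $\alpha\ne0$.

This result, like its predecessors, is about the single value $\lambda=0$. Applications are mostly elsewhere: the best fit to the protein data in \cite{LL} has $\hat\lambda=(8.15,-7.51)$. Away from symmetry, the shape parameters of $f_0$ are no longer orthogonal to $(\mu,\lambda)$, and they can create new singularities. To cover all families of bases at once, one has to leave $f_0$ unspecified. Semi-parametric models with an unknown symmetric density have been studied on the real line by Genton, Kim and Ma \cite{GKM,MKG}, and identifiability of parametric sine-skewed families by Miyata, Shiohama and Abe \cite{MSA}. To our knowledge, neither the singular points of \eqref{model} away from symmetry nor its identifiability have been determined.

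In this paper we extend the theorem of \cite{LL} to every $\lambda\in\R^d$ with $f_0$ unknown, and we classify all possible singular sets (Theorems~\ref{thm:criterion} and~\ref{thm:main}). The same method gives a sharp bound on the failure of identifiability and settles both questions for the usual bases. These results form Section~\ref{sec:model}. Section~\ref{sec:inf} gives the optimal estimation rate at every parameter value, together with an efficient estimator. Section~\ref{sec:disc} is a short discussion, and all proofs are collected in Section~\ref{sec:tech}.

\section{The model with unknown base and its main properties}\label{sec:model}

\subsection{The efficient information}

Write $\partial_\alpha=\alpha^\top\nabla_x$ and $\supp\lambda=\{i:\lambda_i\neq0\}$. We work with the class
\[
\G=\big\{f_0 \text{ even density on }\Td:\ \sqrt{f_0}\in H^1(\Td),\ \ \partial_\alpha f_0\not\equiv0\text{ for all }\alpha\neq0\big\}.
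\]
These are the bases for which the symmetric location model has a finite, positive definite information matrix. They may vanish on part of the torus.

Given $\lambda$ and a direction $v=(\alpha,\beta)\in\R^d\times\R^d$ for $(\mu,\lambda)$, put $W=W_\lambda$ and
\begin{equation}\label{ABR}
\begin{gathered}
A=\partial_\alpha W,\qquad
B=\beta^\top\nabla_\lambda W_\lambda=c\sum_{i=1}^d\frac{\beta_i\,s(x_i)}{1+\lambda_i^2s(x_i)^2},\\
R=R_{\lambda,v}=\frac{B+AW}{1-W^2}=\frac{B+A}{2(1-W)}+\frac{B-A}{2(1+W)}.
\end{gathered}
\end{equation}
We also use
\[
T_\lambda=\artanh W_\lambda,\qquad \psi=\beta^\top\nabla_\lambda T_\lambda=\frac{B}{1-W^2},\qquad g=f_0\sqrt{1-W^2},
\]
so that $p(\mu+x)=g(x)e^{T_\lambda(x)}$. Since $\max|W|<1$, the functions $W,A,B,R,T_\lambda,\psi$ are real analytic. The functions $A$ and $g$ are even, and $W,B,R,T_\lambda,\psi$ are odd.

The efficient score $\ell^*$ is the score for $(\mu,\lambda)$ minus its projection onto the closed span of the scores for $f_0$. Its covariance matrix $I^*(\lambda)$ is the efficient information \cite[Chapter~25]{vdV}. The projection is of the kind used in \cite{GKM,MKG}.

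\begin{proposition}\label{prop:info}
Let $f_0\in\G$.
\begin{enumerate}
\item[(i)] As a function of $x=\theta-\mu$, we have $v^\top\ell^*=(R-\partial_\alpha f_0/f_0)(1-W)$, and
\begin{equation}\label{info}
v^\top I^*(\lambda)v=\int_{\{f_0>0\}}\Big(R-\frac{\partial_\alpha f_0}{f_0}\Big)^2(1-W^2)f_0\,dx .
\end{equation}
In particular $I^*(-\lambda)=I^*(\lambda)$, and $I^*(0)$ is the ordinary information matrix at symmetry.
\item[(ii)] Suppose that $I^*(\lambda)$ is non-singular. Consider any family of even densities through $f_0$ that is differentiable in quadratic mean and has non-singular information for its parameter $\vartheta$. Then the information matrix for $(\mu,\lambda,\vartheta)$ is non-singular.
\item[(iii)] If $\lambda\ne0$ and $I^*(\lambda)$ is singular, the conclusion of (ii) fails for some one-parameter family of this kind.
\end{enumerate}
\end{proposition}

We write $N(\lambda)=\ker I^*(\lambda)$ and call $\Sigma(f_0)=\{\lambda:N(\lambda)\neq\{0\}\}$ the \emph{singular set} of $f_0$.

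\subsection{Fisher information singularities}

We first give the criterion at a fixed skewness value. As in \cite{SLL,LL}, it comes from integrating a transport equation along its characteristics.

\begin{theorem}\label{thm:criterion}
Let $f_0\in\G$ be continuous and let $\lambda\in\R^d$. Then $v=(\alpha,\beta)$ belongs to $N(\lambda)$ if and only if the finite limit
\[
U(x)=\lim_{\varepsilon\downarrow0}\int_0^\infty e^{-\varepsilon t}\,\psi(x-t\alpha)\,dt
\]
exists wherever $f_0(x)>0$, and the function $h_0=f_0\sqrt{1-W^2}\,e^{-U}$, set to zero where $f_0=0$, satisfies $h_0(x+t\alpha)=h_0(x)$ for all $x\in\Td$ and $t\in\R$.
\end{theorem}

The primitive of $s$ with mean zero is
\[
\sigma(x)=\frac1{2\sqrt2}\log\frac{\sqrt2-\cos x}{\sqrt2+\cos x}.
\]
At $\lambda=0$, a null vector has $\supp\beta\subseteq\supp\alpha$ by Lemma~\ref{lem:null} below. Hence $U=c\sum_{\alpha_i\ne0}(\beta_i/\alpha_i)\sigma(x_i)$, and $h_0$ is the function \eqref{LLform}. This recovers the theorem of \cite{LL}.

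On the circle, the bases in $\G$ that are singular at $\lambda$ are $f_0(x)\propto(1-W(x)^2)^{-1/2}\exp\int_0^x\psi$, with $\beta\in\R$. Their logarithmic derivative is $R_{\lambda,(1,\beta)}$, which has the sign of $\beta\sin x$ when $|\beta|$ is large. Every skewness value is therefore singular for some smooth unimodal base.

Our main result says how the singularities of a single base can be arranged.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every $f_0\in\G$, the set $\Sigma(f_0)$ is symmetric and has at most $2d$ points.
\item[(ii)] Let $m\geq0$, let $\lambda^1,\dots,\lambda^m\in\R^d$ satisfy $\lambda^j\neq\pm\lambda^k$ for $j\ne k$, and let $r_1,\dots,r_m$ be positive integers. There is $f_0\in\G$ with
\[
\Sigma(f_0)=\{\pm\lambda^1,\dots,\pm\lambda^m\},\qquad \dim N(\lambda^j)=r_j\quad(j=1,\dots,m),
\]
if and only if there are pairwise disjoint sets $J_1,\dots,J_m\subseteq\{1,\dots,d\}$ with $|J_j|=r_j$ such that
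\begin{enumerate}
\item[(a)] $J_j\cap\supp\lambda^k=\emptyset$ whenever $k\ne j$;
\item[(b)] each $J_j$ is either contained in $\supp\lambda^j$ or disjoint from it.
\end{enumerate}
In that case $f_0$ can be chosen positive and $C^\infty$.
\end{enumerate}
\end{theorem}

Taking for $\lambda^j$ the canonical basis vector $e_j$, with $J_j=\{j\}$, shows that the bound $2d$ is attained. By (a), if some singular $\lambda$ has no zero coordinate, then $\pm\lambda$ are the only singular values.

\subsection{Identifiability}

Call $(\mu,\lambda)$ a \emph{representation} of a density $p$ if \eqref{model} holds almost everywhere for some even density $f_0$. Adding $\pi$ to $\mu_i$ and changing the sign of $\lambda_i$ always gives another representation, with base $f_0(\cdot+\pi e_i)$. We call the combinations of these operations \emph{relabellings}. A \emph{period} of $p$ is a non-zero $h\in\Td$ with $p(\cdot+h)=p$ almost everywhere. The next result needs no smoothness.

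\begin{theorem}\label{thm:ident}
A density on $\Td$ without periods has at most $2d+1$ representations up to relabelling. For every $d$, some positive real analytic density without periods has exactly $2d+1$.
\end{theorem}

\subsection{Bases from the literature}

Let $\K$ be the field of quotients of entire functions on $\C^d$. We view its elements as functions defined almost everywhere on $\R^d$.

\begin{theorem}\label{thm:classical}
Let $f_0\in\G$ be positive and $C^1$, and suppose that the partial derivatives of $\log f_0$ belong to $\K$.
\begin{enumerate}
\item[(i)] We have $\Sigma(f_0)\subseteq\{0\}$.
\item[(ii)] If $f_0$ has no period, then for every $(\mu,\lambda)$ the density \eqref{model} has a unique representation up to relabelling.
\item[(iii)] If $f_0=F^\tau$, where $\tau\in\R$ and $F$ is entire and positive on $\R^d$, then $\Sigma(f_0)=\emptyset$.
\end{enumerate}
\end{theorem}

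In (ii), the competing bases range over all even densities. Part (iii) applies to the positive members of $\G$ in the following families:
\begin{itemize}
\item with $\tau=1$, the von Mises, cardioid, wrapped normal, Sine and Cosine families, including the multivariate versions of the last three;
\item with $\tau=-1$, the univariate and bivariate wrapped Cauchy families;
\item with general $\tau$, the Jones--Pewsey family \cite{JP}.
\end{itemize}

It is stated in \cite{LL} that no published base is singular at symmetry. There is an exception, which also shows that $0$ cannot be removed from (i). The symmetric densities of Kato and Jones \cite{KJ} include
\[
\frac1{2\pi}\Big\{1+2\gamma\,\frac{\cos x-\rho}{1+\rho^2-2\rho\cos x}\Big\},\qquad 0\le\rho<1,\quad 0\le\gamma\le\frac{1+\rho}2 .
\]
For the admissible values $\rho=\sqrt2-1$ and $\gamma=(6\sqrt2-4)/7$, this density equals
\[
f_0(x)=\frac1{2\pi(2\sqrt2-1)}\,\frac{\sqrt2+\cos x}{\sqrt2-\cos x}.
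\]
Its logarithmic derivative is $-2\sqrt2\,s(x)$, so $\Sigma(f_0)=\{0\}$.

\section{Inference}\label{sec:inf}

Let $\theta_1,\dots,\theta_n$ be an independent sample from \eqref{model}, with $f_0\in\G$ unknown. We lift $\mu$ to $\R^d$ and write $\xi=(\mu,\lambda)$. For a candidate value $\xi'=(\mu',\lambda')$, define the $\ell^2(\Z^d)$-valued quantities
\[
\varphi(\theta;\xi')=\Big(e^{-|k|}\sin\big(k^\top(\theta-\mu')\big)\,e^{-T_{\lambda'}(\theta-\mu')}\Big)_{k\in\Z^d},
\qquad \hat M(\xi')=\frac1n\sum_{j=1}^n\varphi(\theta_j;\xi').
\]
Fix a compact set $\Omega\subset\R^{2d}$ that has $\xi$ in its interior and contains no other representation of $p$. The proof of Theorem~\ref{thm:rates} shows that every small enough closed ball around $\xi$ qualifies. Under Theorem~\ref{thm:classical}(ii), only relabellings and $2\pi$-translates of $\xi$ have to be excluded. Let $\tilde\xi_n$ be a measurable minimizer of $\|\hat M\|$ over $\Omega$.

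\subsection{Optimal rates}

Put
\[
q=\begin{cases}1&\text{if }\lambda\notin\Sigma(f_0),\\ 2&\text{if }\lambda\in\Sigma(f_0)\text{ and }\lambda\ne0,\\ 3&\text{if }\lambda\in\Sigma(f_0)\text{ and }\lambda=0.\end{cases}
\]
For a fixed $b>0$, let $\mathcal U_n$ be the set of pairs $(\xi',f_0')\in\Omega\times\G$ whose density $p'$ satisfies $\|p'-p\|_1\le bn^{-1/2}$.

\begin{theorem}\label{thm:rates}
For every $f_0\in\G$ and every $\xi$, there are constants $C_1,C_2>0$ such that, for all large $n$,
\[
C_1n^{-1/(2q)}\le\inf_{\bar\xi_n}\sup_{\mathcal U_n}\E_{p'}|\bar\xi_n-\xi'|
\le\sup_{\mathcal U_n}\E_{p'}|\tilde\xi_n-\xi'|\le C_2n^{-1/(2q)},
\]
where the infimum is over all estimators.
\end{theorem}

The exponents $1/4$ and $1/6$ are familiar from parametric singular models \cite{Rot,HL14}. Here no further degeneracy is possible, whatever the base, the dimension and the rank of $I^*$. The estimator $\tilde\xi_n$ does not use the value of $q$.

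\subsection{Efficient estimation}

At regular points we improve $\tilde\xi_n$ by one Newton step, using the regularized weighting of infinitely many moment conditions due to Carrasco and Florens \cite{CF00,CF14}. Let
\[
\hat G=-\nabla\hat M(\tilde\xi_n):\R^{2d}\to\ell^2,\qquad
\hat\Gamma=\frac1n\sum_{j=1}^n\varphi(\theta_j;\tilde\xi_n)\otimes\varphi(\theta_j;\tilde\xi_n),\qquad
\hat H=(\hat\Gamma+n^{-1/5})^{-1}\hat G .
\]
With $\top$ denoting the adjoint, set
\[
\hat\xi_n=\tilde\xi_n+(\hat H^\top\hat G)^{-1}\hat H^\top\hat M(\tilde\xi_n),
\]
and set $\hat\xi_n=\tilde\xi_n$ if the inverse does not exist.

\begin{theorem}\label{thm:eff}
If $f_0\in\G$ and $\lambda\notin\Sigma(f_0)$, then
\[
\sqrt n(\hat\xi_n-\xi)=I^*(\lambda)^{-1}\frac1{\sqrt n}\sum_{j=1}^n\ell^*(\theta_j)+o_P(1)
\ \xrightarrow{\ \mathcal D\ }\ \mathcal N_{2d}\big(0,I^*(\lambda)^{-1}\big).
\]
\end{theorem}

Thus $\hat\xi_n$ is asymptotically linear with the efficient influence function. By Theorem~\ref{thm:main}, this holds for every base in $\G$ at all but at most $2d$ skewness values.

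\section{Discussion}\label{sec:disc}

For the bases of Theorem~\ref{thm:classical}(iii), arctan-skewing is regular at every skewness value, and it remains so even if nothing is assumed about the base beyond symmetry. For a general base, the singular points are finitely many, their configurations are classified, and the loss of rate at each is known exactly.

Our inferential results are local and asymptotic. The constants in Theorem~\ref{thm:rates} depend on $(\xi,f_0)$, and we give no lower bound on the eigenvalues of $I^*$ that is uniform over bases. We have not studied the finite-sample behaviour of the estimators.

\section{Technical details}\label{sec:tech}

We often use that a real analytic function on $\Td$ which vanishes on a set of positive measure is zero. Since $A$ and $B$ are sums of mean-zero functions of separate variables,
\begin{equation}\label{elem}
A=0\iff\supp\alpha\cap\supp\lambda=\emptyset,\qquad B=0\iff\beta=0 .
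\end{equation}
A prime always marks an object attached to a second parameter or direction, never a derivative.

For $z=(\lambda_ie^{\ii\mu_i})_{i\le d}\in\C^d$, put $W^z=W_\lambda(\cdot-\mu)$ and $T^z=\artanh W^z$. This is well defined because $s(x+\pi)=-s(x)$, and we have $W^{-z}=-W^z$. The algebraic independence behind the first lemma is an instance of Ostrowski's theorem on primitives \cite{Os}. We include the classical monodromy argument.

\begin{lemma}\label{lem:alg}
The functions $W^z$, $z\in\C^d$, are distinct. Moreover:
\begin{enumerate}
\item[(i)] The functions $1$ and $(1+W^z)^{-k}$, for $z\neq0$ and $k\ge1$, are linearly independent over $\K$.
\item[(ii)] If a finite real combination $\sum_{z\ne0}b_z\log(1+W^z)$ has all its partial derivatives in $\K$, then every $b_z$ is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l>0$, the derivative of $w_l=\arctan(ls)$ extends to the meromorphic function
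\[
\frac{l\cos^3\zeta}{(1+\sin^2\zeta)^2+l^2\sin^2\zeta},\qquad\zeta\in\C .
\]
The denominator vanishes exactly when $\sin\zeta=\ii y$, where $y$ is one of the four distinct real solutions of $|y-1/y|=l$. At such a point $\cos\zeta\neq0$ and $\operatorname{Re}\zeta\in\pi\Z$. So these points are simple poles, and none is real. A pole of the derivative of $w_l(\cdot-a)$, with $a\in[0,\pi)$, determines first $a$ and then $l$. Different pairs $(l,a)$ therefore have disjoint sets of poles.

Let $X_1,\dots,X_r$ be distinct functions of the form $x\mapsto w_l(x_i-a)$. Suppose that $P(x;X(x))=0$ on $\R^d$, where $P$ is a polynomial in $X$ with entire coefficients. The identity then holds on a small complex polydisc around $0$. Continue it along a loop in the complex coordinate line of $X_j$ that winds once around one pole of the derivative of $X_j$ and around no other pole. This adds a constant $\omega_j\ne0$ to $X_j$ and leaves the other functions unchanged. By iteration,
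\[
P\big(x;X_1(x)+n_1\omega_1,\dots,X_r(x)+n_r\omega_r\big)=0
\]
on the polydisc, for all positive integers $n_1,\dots,n_r$. Hence $P=0$, and the $X_j$ are algebraically independent over $\K$.

Each $W^z$ is a linear form in such functions, and different $z$ give different forms. The polynomials $1+W^z$, $z\ne0$, have degree one and constant term one. They are thus irreducible and pairwise non-proportional in $\K[X]$. In a linear relation as in (i), the term with the highest power of a given $(1+W^z)^{-1}$ has a pole along $1+W^z$ of higher order than any other term, which is impossible. This proves (i).

The partial derivatives of $W^z$ lie in $\K$. Differentiating the combination in (ii) and applying (i) gives $b_z\nabla W^z=0$, so $b_z=0$.
\end{proof}

By Lemma~\ref{lem:alg}(i), every element of the $\K$-span of these functions has well-defined coefficients. Note that $A,B\in\K$. For $\lambda\neq0$ and $a\in\K$,
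\begin{equation}\label{diff}
\partial_\alpha\{a(1-W)^{-k}\}=(\partial_\alpha a)(1-W)^{-k}+k\,aA\,(1-W)^{-k-1},
\end{equation}
and similarly for $1+W$. By \eqref{ABR}, $R_{\lambda,v}$ involves only $(1\pm W_\lambda)^{-1}$ if $\lambda\neq0$, and lies in $\K$ if $\lambda=0$. Consequently, for values $\lambda^j$ that are distinct up to sign,
\begin{equation}\label{indep}
\sum_jR_{\lambda^j,v^j}=0\quad\Longrightarrow\quad R_{\lambda^j,v^j}=0\text{ for every }j .
\end{equation}

\begin{lemma}\label{lem:null}
Let $f_0\in\G$.
\begin{enumerate}
\item[(i)] The equation $\partial_\alpha f_0=Rf_0$ is equivalent to $\partial_\alpha g=\psi g$, and also to
\begin{equation}\label{transport}
g(x+t\alpha)=g(x)\exp\int_0^t\psi(x+r\alpha)\,dr\quad\text{for all $t$ and almost all $x$.}
\end{equation}
\item[(ii)] If it holds with $v\ne0$, then $\alpha\neq0$, $R\ne0$ and $A\pm B\ne0$. If in addition $A=0$, then $\emptyset\ne\supp\beta\subseteq\supp\alpha$.
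\item[(iii)] Let $h\in W^{1,1}(\Td)$ be non-zero. If $\partial_\alpha h=\chi h$ and $\partial_{\alpha'}h=\chi'h$ with $\chi,\chi'$ real analytic, then $\partial_{\alpha'}\chi=\partial_\alpha\chi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $f_0$ and $g$ lie in $W^{1,1}$, and
\begin{equation}\label{gf}
\partial_\alpha g-\psi g=\sqrt{1-W^2}\,(\partial_\alpha f_0-Rf_0).
\end{equation}
The curve $t\mapsto g(\cdot+t\alpha)\exp\{-\int_0^t\psi(\cdot+r\alpha)dr\}$ is $C^1$ in $L^1$. Its derivative vanishes if and only if $\partial_\alpha g=\psi g$.

(ii) If $\alpha=0$, then $Rf_0=0$ and hence $R=0$. If $R=0$, then $\partial_\alpha f_0=0$, so $\alpha=0$; this gives $B=0$ and $v=0$. So $\alpha$ and $R$ are non-zero. Since $A$ is even and $B$ is odd, $A\pm B=0$ would force $A=B=0$ and $R=0$.

Now let $A=0$. Then $\beta\ne0$, and $W$ is constant along the lines of direction $\alpha$. Let $B_0$ be the sum of the terms of $B$ with $\alpha_i=0$. The other terms have bounded primitives along these lines. So the integral in \eqref{transport} equals $tB_0(x)/(1-W(x)^2)+O(1)$, uniformly in $x$ and $t$. Integrate \eqref{transport} over $x$ and let $t\to\pm\infty$. The left side is constant, so $B_0=0$ almost everywhere on $\{g>0\}$. Hence $B_0=0$, which means $\supp\beta\subseteq\supp\alpha$.

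(iii) Distributional derivatives commute, so $(\partial_{\alpha'}\chi+\chi\chi')h=(\partial_\alpha\chi'+\chi\chi')h$. Analyticity concludes.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:info}}]
The model is differentiable in quadratic mean in $(\mu,\lambda)$, because $\sqrt{f_0}\in H^1$ and $\sqrt{1+W_\lambda}$ is smooth. With $u=\partial_\alpha f_0/f_0$, the score in direction $v$ is
\[
-u+\frac{B-A}{1+W}=(R-u)+\kappa,\qquad \kappa=\frac{B-A}{2(1+W)}-\frac{B+A}{2(1-W)}.
\]
Here $R-u$ is odd and $\kappa$ is even.

An even function has the same integral against $f_0$ and against $f_0(1+W)$. Scores for $f_0$ are even with mean zero, and every bounded function $a$ of this kind is the score of $f_0(1+\vartheta a)$. Their closed span is therefore the space of all even, square integrable functions with mean zero. The function $(R-u)(1-W)$ is orthogonal to every even function, since $(R-u)(1-W^2)f_0$ is odd. It differs from the score by the even function $(R-u)W+\kappa$, so it is the efficient score. Its second moment is $\int(R-u)^2(1-W^2)(1-W)f_0$, which equals \eqref{info} by parity. The last assertions of (i) follow from $R_{-\lambda,v}=R_{\lambda,v}$ and $W_0=0$.

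For (ii), let $(v,a)$ be a null vector of the information for $(\mu,\lambda,\vartheta)$. The score in direction $v$ is then a score for $f_0$. So $v\in N(\lambda)$, whence $v=0$ and then $a=0$.

For (iii), take $0\ne v\in N(\lambda)$. By \eqref{info}, the score in direction $v$ is $\kappa$, which is therefore centred. It is non-zero by Lemmas~\ref{lem:alg}(i) and~\ref{lem:null}(ii). The family $f_0(1+\vartheta\kappa)$ has the same score $\kappa$ for $\vartheta$ at $\vartheta=0$.
\end{proof}

By \eqref{info}, $N(\lambda)$ is exactly the set of $v$ satisfying the equations of Lemma~\ref{lem:null}(i).

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:criterion}}]
Write $U_\varepsilon(x)$ for the integral in the statement. Let $v\in N(\lambda)$. By continuity, \eqref{transport} holds everywhere. Let $Y$ be the closure of $\R\alpha$ in $\Td$, and suppose that $g(x)>0$. If $g$ had a zero in $x+Y$, it would vanish on the whole line through that zero. This line is dense in $x+Y$, which contradicts $g(x)>0$. So $\log g$ is continuous on $x+Y$, and integration by parts gives
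\[
U_\varepsilon(x)=\log g(x)-\varepsilon\int_0^\infty e^{-\varepsilon t}\log g(x-t\alpha)\,dt .
\]
The subtracted term converges to the Haar mean of $\log g$ over $x+Y$. Indeed, such convergence is immediate for characters, and it extends to continuous functions by uniform approximation. Thus $U(x)$ exists and $h_0(x)$ is the exponential of that mean. Both the mean and the zero set of $g$ are invariant along $\alpha$, so $h_0$ is too.

Conversely, suppose that $h_0$ is invariant. Then $\{g>0\}$ is invariant. On this set, let $\varepsilon\downarrow0$ in
\[
U_\varepsilon(x+t\alpha)=e^{-\varepsilon t}U_\varepsilon(x)+\int_0^te^{-\varepsilon(t-r)}\psi(x+r\alpha)\,dr .
\]
Since $g=h_0e^U$ there, we obtain \eqref{transport}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\mathcal A(\lambda)=\{\alpha:(\alpha,\beta)\in N(\lambda)\text{ for some }\beta\}$. By Lemma~\ref{lem:null}(ii), $\dim\mathcal A(\lambda)=\dim N(\lambda)$.

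\emph{Step 1: the bound.} Let finitely many $\lambda^j$ be distinct up to sign, and let $v^j\in N(\lambda^j)$ satisfy $\sum_j\alpha^j=0$. Adding the equations $\partial_{\alpha^j}f_0=R_{\lambda^j,v^j}f_0$ gives $\sum_jR_{\lambda^j,v^j}=0$. By \eqref{indep} and Lemma~\ref{lem:null}(ii), every $v^j$ is zero. The subspaces $\mathcal A(\lambda^j)$ of $\R^d$ are therefore in direct sum, and at most $d$ of them are non-zero. Together with $I^*(-\lambda)=I^*(\lambda)$, this proves (i).

\emph{Step 2: compatibility.} Let $\lambda\ne0$, $0\ne v\in N(\lambda)$ and $v'\in N(\lambda')$. Lemma~\ref{lem:null}(iii), applied to $f_0$, gives
\[
\partial_{\alpha'}R_{\lambda,v}=\partial_\alpha R_{\lambda',v'} .
\]
By \eqref{diff}, the coefficient of $(1-W_\lambda)^{-2}$ on the left is $\frac12(B+A)\partial_{\alpha'}W_\lambda$, and $B+A\neq0$. If $\lambda'\ne\pm\lambda$, this coefficient is zero on the right. By \eqref{elem},
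\begin{equation}\label{vanish}
\text{every }\alpha'\in\mathcal A(\lambda')\text{ vanishes on }\supp\lambda\qquad(\lambda\in\Sigma(f_0),\ \lambda'\ne\pm\lambda),
\end{equation}
the case $\lambda=0$ being trivial. If $\lambda'=\lambda$, the same comparison gives $(B+A)A'=(B'+A')A$. Hence, if $A=0$ for one non-zero null vector, then $A'=0$ for all null vectors. In other words, restriction to the coordinates in $\supp\lambda$ is either injective or zero on $\mathcal A(\lambda)$. For $\lambda=0$ it is zero.

\emph{Step 3: necessity in (ii).} If the restriction is injective on $\mathcal A(\lambda^j)$, choose for $J_j$ any $r_j$ coordinates in $\supp\lambda^j$ none of which vanishes identically on $\mathcal A(\lambda^j)$. Then (a) holds for $J_j$ by \eqref{vanish}, and these sets are pairwise disjoint.

For the remaining indices $j$, take a basis of each $\mathcal A(\lambda^j)$. By Steps~1 and~2, all these vectors together are linearly independent and vanish on $\bigcup_k\supp\lambda^k$. The matrix they form has a non-zero maximal minor. A non-zero term in the expansion of this minor assigns to the vectors distinct coordinates at which they do not vanish. Let $J_j$ collect the coordinates assigned to the basis of $\mathcal A(\lambda^j)$. These sets are disjoint from each other and from all the supports. All the requirements now hold.

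\emph{Step 4: sufficiency in (ii).} Put $J=\bigcup_jJ_j$. Let $\eta$ be an even, non-constant $C^\infty$ function on the circle that is constant on some interval. Define
\[
f_0\propto\exp\Big\{\sum_{i\notin J}\eta(x_i)+\sum_{j=1}^mu_j\Big\},\qquad
u_j=\begin{cases}-\frac12\log(1-W_{\lambda^j}^2)&\text{if }J_j\subseteq\supp\lambda^j,\\[3pt]
c\,(1-W_{\lambda^j}^2)^{-1}\sum_{i\in J_j}\sigma(x_i)&\text{otherwise.}\end{cases}
\]
This density is even, positive and $C^\infty$. By (a) and disjointness, only $u_j$ depends on the variables in $J_j$. For $\alpha$ supported in $J_j$, it follows that $\partial_\alpha\log f_0=R_{\lambda^j,v}$, with $v=(\alpha,0)$ in the first case and $v=(\alpha,\alpha)$ in the second. By \eqref{elem}, this function is non-zero if $\alpha\ne0$.

By the choice of $\eta$, the function $\partial_\alpha\log f_0$ is real analytic only if $\supp\alpha\subseteq J$. If $\partial_\alpha f_0=0$, we can therefore split $\alpha$ along the sets $J_j$, and \eqref{indep} gives $\alpha=0$. So $f_0\in\G$. For the same reason, $\mathcal A(\lambda)\subseteq\R^J=\bigoplus_j\R^{J_j}$ for every $\lambda$. We have also seen that $\R^{J_j}\subseteq\mathcal A(\lambda^j)$. The direct sum property of Step~1 forces $\mathcal A(\lambda^j)=\R^{J_j}$, and $\mathcal A(\lambda)=\{0\}$ when $\lambda$ is none of the $\pm\lambda^j$.
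\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ident}}]
Products and exponentials of vectors are taken coordinatewise. Put $a=2\mu\in\Td$ and $z=\lambda e^{\ii\mu}$. The pair $(a,z)$ encodes $(\mu,\lambda)$ exactly up to relabelling, and $(\mu,\lambda)$ is a representation if and only if
\begin{equation}\label{reflect}
p(a-\theta)=p(\theta)e^{-2T^z(\theta)}\quad\text{almost everywhere.}
\end{equation}
In particular, $a$ determines $T^z$ on $\{p>0\}$, and hence determines $z$. Consider a finite family of at least three representations, distinct up to relabelling. Index them by superscripts and write $\Lambda_j=\supp\lambda^j$.

\emph{Step 1: two representations.} We claim that
\begin{equation}\label{pair}
a^1\text{ and }a^2\text{ differ at some coordinate in }\Lambda_1\cup\Lambda_2 .
\end{equation}
Otherwise $h=a^2-a^1\neq0$ leaves $T^{z^1}$ and $T^{z^2}$ invariant. Using \eqref{reflect} twice, together with $T^z(a-\theta)=-T^z(\theta)$, we get $p(\cdot+h)=p\chi$, where $\chi=\exp(2T^{z^2}-2T^{z^1})$ is invariant under $h$. Then $\int p\chi^k=1$ for all $k\in\Z$. So $\chi=1$ almost everywhere on $\{p>0\}$, and $h$ is a period, a contradiction. In particular $z^1\ne z^2$, since equality would violate \eqref{pair}.

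\emph{Step 2: three representations.} A product of three reflections $\theta\mapsto a^j-\theta$ is again a reflection. Applying \eqref{reflect} in the order $1,2,3,1,2,3$ thus returns to the starting point. The six exponents sum to zero almost everywhere on $\{p>0\}$, hence everywhere. After a translation, this identity reads
\[
\sum_{(j,k,l)}\big\{T^{z^j}(\theta-a^k)-T^{z^j}(\theta-a^l)\big\}=0,
\]
where the sum is over the cyclic permutations of $(1,2,3)$. In the variable $\theta-\mu^1-\mu^2-\mu^3$, it becomes
\[
D(\zeta^1)+D(\zeta^2)+D(\zeta^3)=0,\qquad D(\zeta)=T^\zeta-T^{\bar\zeta},\qquad \zeta^j=\lambda^je^{\ii(\mu^k-\mu^l)} .
\]
Say that $j$ \emph{separates} two other representations $k,l$ if $a^k$ and $a^l$ differ somewhere on $\Lambda_j$. This is equivalent to $\zeta^j\notin\R^d$, that is, to $D(\zeta^j)\ne0$.

We have $D(-\zeta)=D(\bar\zeta)=-D(\zeta)$. By Lemma~\ref{lem:alg}(ii), non-zero functions $D(\zeta)$ from different classes $\{\pm\zeta,\pm\bar\zeta\}$ are linearly independent. So either all three terms vanish, or exactly two are non-zero and cancel. If these are the first two, then $\zeta^2=\bar\zeta^1$ or $\zeta^2=-\zeta^1$. The former gives $z^1=z^2$, which is excluded. The latter gives
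\begin{equation}\label{mirror}
z^2=-\bar z^1e^{\ii a^3},\qquad\text{equivalently}\qquad z^1=-\bar z^2e^{\ii a^3}.
\end{equation}
In this case we call $\{1,2\}$ a \emph{mirror pair with pivot} $3$. It has $\Lambda_1=\Lambda_2\neq\emptyset$. To summarize, in any triple either no member separates the other two, or exactly two members do and they form a mirror pair.

\emph{Step 3: mirror pairs are disjoint.} Let $\{1,2\}$ be a mirror pair with pivot $3$. Suppose that a fourth representation has $a^4\ne a^3$ somewhere on $\Lambda_1$. Then $1$ separates $3,4$. If $\{1,4\}$ were a mirror pair with pivot $3$, then \eqref{mirror} would give $z^4=z^2$. So $\{1,3\}$ is a mirror pair with pivot $4$, and $z^1=-\bar z^3e^{\ii a^4}$. The same argument gives $z^2=-\bar z^3e^{\ii a^4}=z^1$, a contradiction.

All representations outside $\{1,2\}$ thus have the same $a$ on $\Lambda_1$. It follows that $1$ separates only pairs containing $2$, and that in every triple $\{1,2,k\}$ the separating members are $1$ and $2$. So $1$ belongs to no other mirror pair, and neither does $2$.

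\emph{Step 4: counting.} Split the family into blocks, namely the mirror pairs and the remaining singletons. Each block has a support $\Lambda$, and all representations outside the block have the same $a$ on $\Lambda$. For a singleton, this holds because it separates no pair.

With at most two blocks there are at most four representations. Four would require two mirror pairs. This is impossible for $d=1$, because the members of the second pair would have the same $a$. The bound $2d+1$ therefore holds in this case.

Now assume that there are at least three blocks. Call a coordinate in the support of a block \emph{private} to that block if some member differs there from the common outside value. Every mirror pair has a private coordinate. By \eqref{pair}, at most one singleton has none. If a coordinate lies in the support of one block, then the members of any second block agree there with those of a third block, so it is not private to the second block. Hence at most $d$ blocks have a private coordinate, and the family has at most $2d+1$ members.

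\emph{Step 5: sharpness.} Write $t(x)=\artanh(c\arctan s(x))=\sum_{k\ge1}t_k\sin kx$. The $t_k$ decay exponentially, and $t_1>0$ because $t(x)$ has the sign of $\sin x$. Let $\omega=\pi\sqrt2$. Since $\sqrt2$ is a quadratic irrational, $\inf_{k\ge1}k|\sin k\omega|>0$. The even function
\[
u(x)=-\sum_{k\ge1}\frac{t_k}{\sin k\omega}\cos kx
\]
is therefore real analytic, and $u(\pm\omega+x)-u(\pm\omega-x)=\pm2t(x)$. The density $p\propto\exp\sum_iu(\theta_i)$ has no period, as $t_1\neq0$. By \eqref{reflect}, it has the representations $(0,0)$ and $\pm(\omega e_i,e_i)$ for $i=1,\dots,d$. Their values of $2\mu$ are distinct.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:classical}}]
(i) If $\lambda\ne0$ and $v\in N(\lambda)$, then $R=\partial_\alpha\log f_0\in\K$. Lemma~\ref{lem:alg}(i) gives $R=0$, so $v=0$ by Lemma~\ref{lem:null}(ii).

(ii) Take $\mu=0$ and let $(\mu',\lambda')$ be a representation. Taking logarithms in \eqref{reflect}, we find
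\begin{align*}
\log\frac{f_0(\mu'-x)}{f_0(\mu'+x)}={}&\log\{1+W_\lambda(x+\mu')\}-\log\{1-W_\lambda(x-\mu')\}\\
&-\log\{1+W_{\lambda'}(x)\}+\log\{1-W_{\lambda'}(x)\}.
\end{align*}
The partial derivatives of the left side are in $\K$. By Lemma~\ref{lem:alg}(ii), the right side vanishes identically once equal terms are collected. So $f_0$ is symmetric about both $0$ and $\mu'$, and is invariant under translation by $2\mu'$. Hence $2\mu'=0$ in $\Td$. Since $a$ determines $z$ in \eqref{reflect}, the two representations differ by a relabelling.

(iii) By (i), it suffices to exclude $0\neq v\in N(0)$. For such a vector, $\emptyset\ne\supp\beta\subseteq\supp\alpha$ by Lemma~\ref{lem:null}(ii). For each real $x$,
\[
\tau\,\frac{\partial_\alpha F(x+t\alpha)}{F(x+t\alpha)}=c\sum_{i\in\supp\beta}\beta_is(x_i+t\alpha_i)
\]
holds for real $t$, and hence as an identity between meromorphic functions of $t\in\C$. The poles $\zeta$ of $s$ are simple and satisfy $\operatorname{Re}\zeta\in\pi\Z$. Their residues are $1/(2\cos\zeta)=\pm1/(2\sqrt2)$, and both signs occur. Choose $x$ so that the countable sets $(\pi\Z-x_i)/\alpha_i$, $i\in\supp\beta$, are disjoint. The right side then has residues of both signs. Every residue of the left side is a positive integer multiple of $\tau$, a contradiction.
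\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rates}}]
For $h\in L^1(\Td)$, let $\Sn h=(e^{-|k|}\int\sin(k^\top x)h(x)\,dx)_{k\in\Z^d}$. The map $\Sn:L^1\to\ell^2$ is bounded, and its kernel consists of the even functions. The map $\varphi$ is $C^\infty$ in $(\theta,\xi')$ with values in $\ell^2$. So
\[
M(\xi')=\E_p\varphi(\theta_1;\xi')=\Sn\big[p(\mu'+\cdot)e^{-T_{\lambda'}}\big]
\]
is $C^\infty$, and it vanishes exactly at the representations of $p$. Write $T=T_\lambda$. Since $g\,\partial_\alpha T$ is even, the differential of $M$ at $\xi$ is
\begin{equation}\label{Mdot}
\dot Mv=\Sn[\partial_\alpha g-\psi g].
\end{equation}
The function in brackets is odd, so the kernel of $\dot M$ is $N=N(\lambda)$. Our main task is to prove that, for some $C>0$,
\begin{equation}\label{growth}
\|M(\xi')\|\ge C|\xi'-\xi|^q\qquad(\xi'\in\Omega).
\end{equation}
By compactness, it suffices to do so near $\xi$. For $q=1$, this follows from the injectivity of $\dot M$. In Steps 1--3 we assume $q\ge2$.

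\emph{Step 1: expansion along $N$.} For $v\in N$, equation \eqref{transport} gives
\begin{equation}\label{Phi}
p(\mu+\alpha+\cdot)e^{-T_{\lambda+\beta}}=ge^{\Phi_v},\qquad
\Phi_v=\int_0^1\psi(\cdot+r\alpha)\,dr+T(\cdot+\alpha)-T_{\lambda+\beta}.
\end{equation}
Let $\Phi_v^+$ and $\Phi_v^-$ be the even and odd parts of $\Phi_v$, and let $\mathrm D_\beta=\beta^\top\nabla_\lambda$. Since $\psi=\mathrm D_\beta T$, Taylor's formula gives $\Phi_v^+=O(|v|)$ and
\[
\Phi_v^-=\tfrac12(\partial_\alpha^2T-\mathrm D_\beta^2T)+\tfrac16(\partial_\alpha^2\psi-\mathrm D_\beta^3T)+O(|v|^4),
\]
uniformly in $x$. At $\lambda=0$ the quadratic term vanishes, because $T_\lambda$ is odd in $\lambda$. Hence $\Phi_v^-=Q_v+O(|v|^{q+1})$, where
\[
Q_v=\begin{cases}\frac12(\partial_\alpha^2T-\mathrm D_\beta^2T)&\text{if }\lambda\ne0,\\[3pt]
\frac16\partial_\alpha^2B-\frac13B^3+\frac c3\sum_i\beta_i^3s(x_i)^3&\text{if }\lambda=0,\end{cases}
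\]
is homogeneous of degree $q$ in $v$. It follows that
\[
M(\xi+v)=\Sn[ge^{\Phi_v^+}\sinh\Phi_v^-]=\Sn[gQ_v]+O(|v|^{q+1})\qquad(v\in N).
\]

\emph{Step 2: for $0\ne v\in N$, the vector $\Sn[gQ_v]$ is not in the range of $\dot M$.} Suppose that it equals $\dot Mv'$. As $\Sn$ is injective on odd functions, $\partial_{\alpha'}g=(Q_v+\psi')g$. We also have $\partial_\alpha g=\psi g$, so Lemma~\ref{lem:null}(iii) yields
\begin{equation}\label{obstruct}
\partial_\alpha Q_v=\partial_{\alpha'}\psi-\partial_\alpha\psi' .
\end{equation}

First let $\lambda\ne0$. We have $\psi=\frac B2\{(1-W)^{-1}+(1+W)^{-1}\}$, and likewise for $\psi'$. The function $Q_v$ is a $\K$-combination of $(1\pm W)^{-1}$ and $(1\pm W)^{-2}$, in which $(1-W)^{-2}$ has coefficient $(A^2-B^2)/4$. Comparing the coefficients of $(1-W)^{-3}$ in \eqref{obstruct} gives $A(A^2-B^2)=0$. By Lemma~\ref{lem:null}(ii), it follows that $A=0$ and $\emptyset\neq\supp\beta\subseteq\supp\alpha$. Comparing the coefficients of $(1-W)^{-2}$ now gives $-B\,\partial_\alpha B=BA'$, so $\partial_\alpha B=-A'$. By \eqref{elem}, the left side is a non-constant function of variables outside $\supp\lambda$. The right side depends only on variables in $\supp\lambda$. This is a contradiction.

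Now let $\lambda=0$, so that $\psi=B$ and $\psi'=B'$. By Lemma~\ref{lem:null}(ii), there is $i$ with $\alpha_i\beta_i\ne0$. Fix real values of the other variables, and let $x_i$ approach a pole $\zeta$ of $s$, with residue $\varrho=\pm1/(2\sqrt2)$. The leading term of $Q_v$ is
\[
\frac{c\beta_i\varrho}{3}\big\{\alpha_i^2+(1-c^2)\beta_i^2\varrho^2\big\}(x_i-\zeta)^{-3},
\]
which is non-zero because $c<1$. The left side of \eqref{obstruct} thus has a pole of order four, while the right side has a pole of order at most two. This is again a contradiction.

\emph{Step 3: proof of \eqref{growth}.} For $v\in N$ and $v'\in N^\perp$, put $\Psi(v,v')=\Sn[gQ_v]+\dot Mv'$. This continuous map vanishes only at the origin by Step~2, and $\Psi(tv,t^qv')=t^q\Psi(v,v')$ for $t>0$. By compactness, $\|\Psi(v,v')\|\ge C(|v|^q+|v'|)$. On the other hand,
\[
M(\xi+v+v')=\Psi(v,v')+O\big(|v|^{q+1}+(|v|+|v'|)|v'|\big).
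\]
The remainder is $o(|v|^q+|v'|)$. This proves \eqref{growth} near $\xi$, and shows that $\xi$ is an isolated representation.

\emph{Step 4: upper bound.} Let $\Delta_n=\sup_\Omega\|\hat M-M\|$. Expand $\varphi(\cdot;\xi')$ in a Fourier series in $\theta$. By smoothness, the suprema over $\Omega$ of the norms of its coefficients are summable. Under any $p'$ from $\mathcal U_n$, each empirical trigonometric moment differs from the corresponding moment of $p$ by at most $(1+b)n^{-1/2}$ in mean absolute value. Hence $\E_{p'}\Delta_n=O(n^{-1/2})$, uniformly over $\mathcal U_n$.

Since $M(\xi)=0$, the definition of $\tilde\xi_n$ gives $\|M(\tilde\xi_n)\|\le2\Delta_n$. Since $\E_{p'}\varphi(\theta_1;\xi')=0$, we also have $\|M(\xi')\|=O(\|p-p'\|_1)=O(n^{-1/2})$. Apply \eqref{growth} to $\tilde\xi_n$ and to $\xi'$, and conclude by the triangle and Jensen inequalities.

\emph{Step 5: lower bound.} For small $t>0$, we construct a density $p_t$ of the model with parameter $\xi+tv$, where $|v|=1$, such that $\|\sqrt{p_t}-\sqrt p\|_2=O(t^q)$. If $q=1$, keep the base $f_0$ and take any $v$. If $q\ge2$, take $v\in N$ and the base
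\[
f_t\propto g\,e^{\Phi_{tv}^+}(1-W_{\lambda+t\beta}^2)^{-1/2}.
\]
This is $f_0$ times a positive even function that tends to $1$ in $C^1$, so $f_t\in\G$ for small $t$. By \eqref{Phi}, $p_t$ is proportional to $p\exp\{-\Phi^-_{tv}(\cdot-\mu-t\alpha)\}$. Hence $p_t=p\,(1+O(t^q))$ uniformly, as required.

Choose $t^q=\varepsilon n^{-1/2}$ with $\varepsilon>0$ small and fixed. For large $n$, both $p$ and $p_t$ come from $\mathcal U_n$. The total variation distance between their $n$-fold products is at most $\sqrt n\,\|\sqrt{p_t}-\sqrt p\|_2\le1/2$. Le Cam's two-point argument now gives, for any estimator,
\[
\E_p|\bar\xi_n-\xi|+\E_{p_t}|\bar\xi_n-\xi-tv|\ge t\int\min(p^{\otimes n},p_t^{\otimes n})\ge t/2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eff}}]
Define $L:\ell^2\to L^2(p)$ by $Lh=\langle h,\varphi(\cdot;\xi)\rangle$. Functions in its range have mean zero. Put $\Gamma=L^\top L$ and $G=-\dot M$, and write $u=\partial_\alpha f_0/f_0$. By Proposition~\ref{prop:info}, parity, \eqref{gf} and \eqref{Mdot},
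\[
L^\top(v^\top\ell^*)=\Sn[(R-u)(1-W)g]=\Sn[(R-u)g]=Gv .
\]
Moreover, $v^\top\ell^*$ is $e^{-T_\lambda}$ times the odd function $(R-u)\sqrt{1-W^2}\in L^2(f_0)$. Odd trigonometric polynomials are dense among such functions, and the weights $f_0$ and $f_0(1+W)$ give equivalent norms. So the components of $\ell^*$ lie in the closure of the range of $L$.

Let $\varepsilon_n=n^{-1/5}$ and $H_n=(\Gamma+\varepsilon_n)^{-1}G$, and view $LH_n$ as a vector of $2d$ functions. By the spectral theorem,
\[
LH_n=LL^\top(LL^\top+\varepsilon_n)^{-1}\ell^*\longrightarrow\ell^*\quad\text{in }L^2(p).
\]
Consequently $H_n^\top G=\E_p[(LH_n)\ell^{*\top}]\to I^*(\lambda)$, and
\[
\sqrt n\,H_n^\top\hat M(\xi)=\frac1{\sqrt n}\sum_{j=1}^nLH_n(\theta_j)=\frac1{\sqrt n}\sum_{j=1}^n\ell^*(\theta_j)+o_P(1).
\]

Theorem~\ref{thm:rates} gives $\tilde\xi_n-\xi=O_P(n^{-1/2})$. As $\varphi$ and its derivatives are bounded on compact sets, the norms of $\hat G-G$, $\hat\Gamma-\Gamma$ and $\hat M(\xi)$ are $O_P(n^{-1/2})$. We have $\|H_n\|=O(\varepsilon_n^{-1})$, and the resolvent identity gives $\|\hat H-H_n\|=O_P(\varepsilon_n^{-2}n^{-1/2})=o_P(1)$. Therefore
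\[
\hat H^\top\hat G=I^*(\lambda)+o_P(1),\qquad
\sqrt n\,\hat H^\top\hat M(\xi)=\frac1{\sqrt n}\sum_{j=1}^n\ell^*(\theta_j)+o_P(1).
\]
Finally, Taylor's formula gives $\hat M(\tilde\xi_n)=\hat M(\xi)-\hat G(\tilde\xi_n-\xi)+O_P(n^{-1})$. Hence
\[
\hat\xi_n-\xi=(\hat H^\top\hat G)^{-1}\big\{\hat H^\top\hat M(\xi)+O_P(\varepsilon_n^{-1}n^{-1})\big\},
\]
and the result follows from the central limit theorem.
\end{proof}

\end{document}
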